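# Smooth Periodic Vibrations of a Superlinear String for Almost Every Period

Claude

*Autonomous unpublished manuscript*

We study the string equation $u_{tt}-u_{xx}+g(\omega t,x,u)=0$ with fixed ends. The nonlinearity is smooth, periodic and even in time, satisfies polynomial bounds on its derivatives, and is asymptotic to $c(t,x)|u|^{p-1}u$ with $c>0$ and $p>1$. We show that, for almost every $\omega>0$, there are $C^\infty$ solutions of period $2\pi/\omega$ with arbitrarily large $L^2$ norm. The exceptional null set may depend on $g$. No smallness, monotonicity or oddness of $g$ is assumed, so the result covers free vibrations and smooth time-even forces of any size. For monotone $g$ it yields infinitely many critical points of the Clarke–Ekeland dual action, although the wave operator does not have closed range.

*Keywords:* Nonlinear string, irrational period, small divisors, averaging, Clarke–Ekeland duality

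*2020 Mathematics Subject Classification:* 35B10, 35L71, 37K55, 49N15

## 1. Introduction

The reach of a duality principle is limited by what it asks of the linear part of a problem. For a self-adjoint operator $A$ and a proper lower semicontinuous convex function $f$, the Clarke–Ekeland principle [8] solves the inclusion

$$0\in Au+\partial f(u) \tag{1}$$

through the critical points of a dual action. Burachik and Jeyakumar [7, Section 5] used their dual closure condition to admit more functions $f$ than in [1], while keeping the requirement that the range $R(A)$ be closed. A principal example behind this theory is the string

$$u_{tt}-u_{xx}+g(\omega t,x,u)=0,\qquad u(t,0)=u(t,\pi)=0,\qquad u(t+2\pi/\omega,x)=u(t,x). \tag{2}$$

Here the eigenvalues of $A$ are $j^2-\omega^2k^2$, and $R(A)$ is closed only when $\omega$ is rational or badly approximable. The closed range hypothesis thus excludes almost every period.

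For rational $\omega$ there is a global theory of superlinear free and forced vibrations [15, 6, 16], surveyed by Brezis [5]. For irrational $\omega$, the results known to us concern special null sets of frequencies [2, 13], weak nonlinearities [14], or small amplitudes [3, 4, 9, 12]. In the last case one obtains Cantor sets of frequencies near the linear ones. Small solutions can be rescaled into large ones when $g$ is a pure power, but a force or a lower order term destroys this symmetry. For the unforced cubic equation, Ficek and Maliborski [11] have predicted from Galerkin computations a dense web of solutions of large energy.

Our aim is a global existence theorem for almost every period. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. We assume that $g\in C^\infty(\mathbb T\times[0,\pi]\times\mathbb R)$ satisfies the following conditions for some $p>1$.

* **(G1)** $g(-t,x,y)=g(t,x,y)$.
* **(G2)** $g(t,x,y)/(|y|^{p-1}y)$ converges uniformly to a positive function $c(t,x)$ as $|y|\to\infty$.
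* **(G3)** Every derivative of $g$ grows at most polynomially in $y$, and $|\partial_t^ig|\le C_i(1+|y|)^p$ for every $i$.

We prove that, *for almost every $\omega>0$, problem (2) has time-dependent $C^\infty$ solutions with arbitrarily large $L^2$ norm* (Theorem 5.1). Condition (G1) is automatic for free vibrations. The exceptional set may depend on $g$, and we make no claim about an individual period.

The difficulty is that a large nonlinearity offers no nondegenerate solution from which to start. We produce one by superposing many small standing waves with widely separated frequencies. By the central limit theorem, the slow part of the solution then sees the convolution of $g$ with a Gaussian. For a large variance, this convolution is dominated by a large linear term, and the averaged problem can be solved. Continued fractions supply the waves. The fastest wave makes the mean of the linearized potential very sensitive to $\omega$, which allows us to avoid resonances.

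Several ingredients are borrowed. The separation of resonant sites is central to [9], and the mean of the potential enters the nonresonance conditions of [3]. The device of solving a modified equation and checking nonresonance afterwards appears in [3, 12]. Paralinearization replaces Nash–Moser iteration in [10]. With one wave and no slow part, our averaged system is the bifurcation equation of [2, 3].

Section 2 collects estimates for the wave operator. Section 3 solves a regularized equation near an approximate solution. Section 4 constructs nondegenerate solutions of the averaged system. Section 5 proves the main theorem, and Section 6 returns to the dual action.

## 2. Small Divisors of the Wave Operator

We first fix notation. After rescaling time, (2) becomes

$$Au+g(u)=0\quad\text{on } D=\mathbb T\times(0,\pi),\qquad A=\omega^2\partial_t^2-\partial_x^2 .$$

A *nonlinearity* is a smooth function $G(t,x,y)$ that is even in $t$. We write $G(u)$ for $G(t,x,u(t,x))$, and primes on $G$ denote $y$-derivatives. The mean over $D$ is $\langle\cdot\rangle$, and

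$$\|h\|=\langle |h|^2\rangle^{1/2},\qquad |h|_A=\|h\|+\|Ah\|.$$

Let $H$ be the subspace of $L^2(D)$ of functions even in $t$. A *site* is a pair of integers $\eta=(k,j)$ with $k\ge0$ and $j\ge1$. The functions $\psi_\eta=2\cos kt\sin jx$, with $2$ replaced by $\sqrt2$ when $k=0$, form an orthonormal basis of $H$. We put $h_\eta=\langle h\psi_\eta\rangle$. The eigenvalue of $A$ on $\psi_\eta$ is

$$\lambda(\eta)=\alpha(\eta)\beta(\eta),\qquad \alpha(\eta)=j-\omega k,\quad \beta(\eta)=j+\omega k.$$

These formulas also define $\alpha,\beta,\lambda$ on $\mathbb Z^2$. When we use Fourier series on $\mathbb T^2$, unknowns are extended oddly in $x$ and potentials evenly.

Let $\Omega_\Gamma$ be the set of $\omega\in[1/\Gamma,\Gamma]$ such that

$$\operatorname{dist}(\omega l,\mathbb Z)\ge\frac1{\Gamma\, l\log^2(2l)}\qquad\text{for all } l\ge1 .$$

In Sections 2–4 we take $\omega\in\Omega_\Gamma$, and the constants implicit in $\lesssim$ may depend on $\Gamma$. For $Q\ge2$ put $\Lambda=1+|\partial_t|/Q$. Let $X,Y\subset H$ be the spaces with norms

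$$\|u\|_X=|\Lambda u|_A,\qquad \|y\|_Y=\|\Lambda y\|.$$

As sets they do not depend on $Q$.

**Lemma 2.1.** *For $M,R\ge1$, the number of sites with $R\le k+1<2R$ and $|\lambda|\le M$ is $\lesssim M\log^2(2R)$. Moreover,*

$$\|u\|_\infty\lesssim(\log Q)^2\|u\|_X,\qquad \|u\|_{H^1(D)}+\sup_x\|u(\cdot,x)\|_{C^{1/2}}\lesssim Q\|u\|_X .$$

*Proof.* At these sites $|\alpha|\lesssim M/R$, and the values of $\alpha$ are $\gtrsim1/(R\log^2 2R)$ apart. This gives the count. Summing over dyadic $M$, we obtain

$$\sum_{R\le k+1<2R}(1+|\lambda|)^{-2}\lesssim\log^2(2R).$$

The uniform and Hölder bounds follow by the Cauchy–Schwarz inequality. The $H^1$ bound follows from $j^2\le|\lambda|+\omega^2k^2$. □

The next lemma says that a high site with a small eigenvalue feels only the mean of a potential.

**Lemma 2.2.** *Let $V\in H^1(D)$ and $|h|_A<\infty$, with $h$ not necessarily even in $t$. If $|\lambda(\eta)|\le k^{1/4}$, then*

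$$\big|\big\langle h\,(V-\langle V\rangle)\,e^{\pm ikt}\sin jx\big\rangle\big|\lesssim k^{-1/4}\|V\|_{H^1}|h|_A .$$

*Proof.* We may assume that $k$ is large. The part of $V$ with frequencies $|\zeta|>k^{1/4}$ has $L^2$ norm $\lesssim k^{-1/4}\|V\|_{H^1}$. For $0<|\zeta|\le k^{1/4}$ we have $|\alpha(\zeta)|\gtrsim k^{-1/2}$, whereas $|\alpha(\eta)|\lesssim k^{-3/4}$. Hence $|\lambda(\eta+\zeta)|\gtrsim k^{1/2}$, and likewise for the reflections $(\pm k,\pm j)$ of $\eta$. The part of $h$ on these frequencies has norm $\lesssim k^{-1/2}\|Ah\|$. □

Put $\gamma=1/100$. We call $m\in\mathbb R$ *nonresonant* if $|\lambda(\eta)+m|\ge k^{-\gamma}$ at all sites with $k$ sufficiently large.

**Lemma 2.3.** *Let $u\in X$ solve $Au+G(u)=0$, and suppose that $m=\langle G'(u)\rangle$ is nonresonant. Then $u\in C^\infty(\overline D)$. If $h\in H$, $|h|_A<\infty$ and $(A+G'(u))h$ is smooth, then $h\in X$.*

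*Proof.* Put $V=G'(u)$ and $M=2\|V\|_\infty+1$. Suppose first that $h$ has time frequencies in $[R/2,2R]$, with $R$ large, and let $y=(A+V)h$. Then

$$(\lambda(\eta)+m)h_\eta=y_\eta-\langle h(V-m)\psi_\eta\rangle . \tag{3}$$

At the $O(\log^2R)$ sites with $|\lambda|\le M$, Lemma 2.2 gives $|h_\eta|\lesssim R^\gamma(\|y\|+R^{-1/4}|h|_A)$. The rest of $h$ has norm at most $\|Ah\|/M\le\|y\|+\|h\|/2$. Therefore

$$|h|_A\lesssim R^{2\gamma}\|(A+V)h\|. \tag{4}$$

Let $T_R$ be a smooth dyadic cutoff to these frequencies. We use Bony's paralinearization theorem [17, Chapter 3], applied for each $x$, in the following form. If $u(\cdot,x)$ is bounded in $C^{1/2}$ and $u\in L^2_xH^\sigma_t$ with $\sigma>0$, then

$$\|T_RG(u)-G'(u)T_Ru\|\lesssim R^{-\sigma-1/3}.$$

By (4), $|T_Ru|_A\lesssim R^{-\sigma-1/3+2\gamma}$, so $\sigma$ can be increased by $1/4$. Thus $u$ and $Au$ are smooth in $t$. The equation $u_{xx}=\omega^2u_{tt}+G(u)$ then gives smoothness in $x$.

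For the last assertion, repeat the argument with the commutator $[V,T_R]$, which gains a factor $R^{-1}$ because $V$ is now smooth. □

Write $\omega=[a_0;a_1,a_2,\dots]$, with convergents $b_n/q_n$.

**Lemma 2.4.** *Almost every $\omega>0$ has the following properties.*

1. *It belongs to some $\Omega_\Gamma$ and is a density point of that set.*
2. *For each integer $a\ge1$ and all large $K$, there is an even $n$ with $q_n=K^{1+o(1)}$, $a_{n+1}=a$, and $a_{n'+1}\le4(n'-n)^2$ for all $n'\ge0$ with $n'\ne n$.*

*Proof.* The first property follows from the Borel–Cantelli lemma and the Lebesgue density theorem.

Under Lebesgue measure, and conditionally on the preceding digits, a digit equals $a$ with probability $\gtrsim a^{-2}$ and exceeds $y$ with probability at most $2/y$. The Gauss measure is comparable to Lebesgue measure, and $\prod_{l\ne0}(1-\frac1{2l^2})>0$. Hence the event

$$a_1=a,\qquad a_{1+l}\le4l^2\quad(l\ne0)$$

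has positive probability for the two-sided stationary digit process. This process is mixing, so the square of its shift is ergodic. Almost surely, the shifted event therefore occurs for a set of even $n$ having a positive density. Lévy's theorem, that $n^{-1}\log q_n$ has a positive limit almost surely, completes the proof. □

## 3. A Regularized Equation

In this section we modify the equation at the high resonant sites so that the ordinary inverse function theorem applies. Given $Q$ and $1\le M\le Q$, let

$$\mathcal S=\{\eta:\ k\ge Q^{100},\ |\lambda(\eta)|\le M\},$$

and let $\Pi$ be the orthogonal projection of $H$ onto the span of the other sites. Fix a smooth function $\chi$ on $\mathbb R$ with $\chi(z)=1/z$ for $|z|\ge1$, and put $\chi_k(z)=k^\gamma\chi(k^\gamma z)$.

For $u\in X$ set $m=\langle G'(u)\rangle$ and $\rho_\eta(u)=(G(u)-mu)_\eta$. Define

$$\mathcal F(u)_\eta=\begin{cases}(Au+G(u))_\eta,&\eta\notin\mathcal S,\\ u_\eta+\chi_k(\lambda(\eta)+m)\,\rho_\eta(u),&\eta\in\mathcal S.\end{cases}$$

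The modification is harmless when $m$ lies in the closed set

$$\mathcal M=\{m:\ |m|\le M/2,\ \ |\lambda(\eta)+m|\ge k^{-\gamma}\text{ for all }\eta\in\mathcal S\}.$$

Indeed, a zero of $\mathcal F$ with $m\in\mathcal M$ solves $Au+G(u)=0$, and it is smooth by Lemma 2.3. At such a zero, the derivatives of the modified and unmodified equations differ by a nonzero factor at each site.

Integrate by parts in $t$ in the definition of $\rho_\eta$, using

$$\partial_t(G(u)-mu)=(G'(u)-m)u_t+(\partial_tG)(u).$$

Lemma 2.2 then gives, for $\eta\in\mathcal S$,

$$|\rho_\eta(u)|\lesssim k^{-5/4}\big(\|G'(u)\|_{H^1}|u_t|_A+\|(\partial_tG)(u)\|_{H^1}\big). \tag{5}$$

The first term is estimated bilinearly in $G'(u)$ and $u_t$, so the derivatives of $\rho_\eta$ obey corresponding bounds. Also $|\chi_k^{(i)}|\lesssim k^{3\gamma}$ for $i\le2$. By Lemma 2.1, $\mathcal F$ maps $X$ into $Y$. It is $C^2$ jointly in $u$ and $G\in C^5_{\rm loc}$, with locally bounded derivatives.

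**Proposition 3.1.** *Fix $0<\kappa\le1/4$. Let $\omega\in\Omega_\Gamma$, $M$, $G$ and $U\in X$ depend on $Q\to\infty$, and assume the following.*

1. *For $|y|\le\|U\|_\infty+1$, the derivatives of $G$ of order at most five are bounded by $Q^{o(1)}$, and $10(1+|G'|)\le M\le Q^{o(1)}$.*
2. *The quantities $|U|_A$, $|U_t|_A$ and $\|\partial_t^iU\|_\infty$, $0\le i\le3$, are at most $Q^{1/8}$.*
3. *$\|AU+G(U)\|\le Q^{-\kappa}$.*
4. *The operator $\Pi(A+G'(U))\Pi$ has an inverse on $\Pi H$ of norm at most $Q^{o(1)}$.*

*Then, for large $Q$, $\mathcal F$ has a zero $u$ with $\|u-U\|_X\le Q^{-\kappa+o(1)}$. On the ball of radius $Q^{-\kappa/2}$ about $U$, the derivative $\mathcal F'$ is invertible and*

$$\|v-w\|_X\le Q^{o(1)}\|\mathcal F(v)-\mathcal F(w)\|_Y . \tag{6}$$

*The conclusions are uniform in any further parameter in which the hypotheses are uniform.*

*Proof.* On the ball, the terms $\chi_k\rho_\eta$ and their first two derivatives are at most $Q^3k^{-5/4+3\gamma}$, by (5). By Lemma 2.1, their total contribution in $Y$ is at most $Q^{-1}$. The remaining part of $\mathcal F$ is

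$$\Pi(Au+G(u))+(1-\Pi)u.$$

Hypotheses 1–3 and Lemma 2.1 therefore give $\|\mathcal F(U)\|_Y\lesssim Q^{-\kappa}$, and $\|\mathcal F''\|\le Q^{o(1)}$ on the ball.

Put $V=G'(U)$. Expanding $V$ in a Fourier series in $t$, we get

$$\|[\Lambda,V]\|_{H\to H}\lesssim Q^{-1}\|\partial_t^3V\|_\infty\le Q^{-1/2}.$$

The same holds for the bounded multipliers $\min(\Lambda,n)$. Commuting these through the operator in hypothesis 4 and letting $n\to\infty$ shows that its inverse maps $\Pi Y$ to $\Pi X$ with norm at most $Q^{o(1)}$.

The operator $\Pi(A+V)+(1-\Pi)$ is triangular, and it differs from $\mathcal F'(U)$ by at most $Q^{-1}$. Hence $\|\mathcal F'(U)^{-1}\|\le Q^{o(1)}$. The map $u\mapsto u-\mathcal F'(U)^{-1}\mathcal F(u)$ is then a contraction of the ball, with Lipschitz constant at most $1/2$. All the assertions follow. □

## 4. The Averaged System

We now construct the limit objects for the main theorem. Let $P_1,\dots,P_N$ belong to $H^2_{\rm odd}(\mathbb T)$, and let $\theta_i^\pm$ be $2N$ independent uniform angles, with expectation $\mathbb E$. Put

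$$Z=\sum_{i=1}^N\big(P_i(\theta_i^+)+P_i(\theta_i^-)\big),\qquad \mathfrak g_u(y)=\tfrac12\langle g(u+y)-g(u-y)\rangle .$$

For $\mathbf e=(e_1,\dots,e_N)$, the *averaged system* is

$$Au+\mathbb E\,g(u+Z)=0,\qquad e_iP_i''(\theta)+\mathbb E\big[\mathfrak g_u(Z)\,\big|\,\theta_i^+=\theta\big]=0\quad(1\le i\le N). \tag{7}$$

Its *mass* is $m=\langle\mathbb E\,g'(u+Z)\rangle$. We first replace $Z$ by a Gaussian. Let $\mathcal N$ be a standard normal variable, and put $g_s(t,x,y)=\mathbb E\,g(t,x,y+\sqrt s\,\mathcal N)$.

**Lemma 4.1.** *Fix $\omega\in\Omega_\Gamma$. There are arbitrarily large $s_*$, and corresponding $Q,M$, with the following properties. For $s$ near $s_*$, the map $\mathcal F$ with $G=g_s$ has a $C^1$ family of zeros $u(s)$ at which $\mathcal F'$ is invertible. If $m(s)=\langle g_s'(u(s))\rangle$, then $m(s_*)>0$ is a density point of $\mathcal M$, and*

$$m'(s_*)\ne0,\qquad \langle g_{s_*}'''(u(s_*))\rangle>0 .$$

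*Proof.* Put $\Phi_s(t,x,v)=s^{-p/2}g_s(t,x,\sqrt s\,v)$. Its $v$-derivatives can be placed on the Gaussian density. By (G3), all its $(t,v)$-derivatives are bounded for $|v|\le1$, uniformly in $s\ge1$. The heat equation $\partial_sg_s=\frac12g_s''$ gives the same bounds for $s\partial_s\Phi_s$.

By (G2), $\Phi_s$ and its $v$-derivatives converge uniformly to those of $c(t,x)\Phi(v)$, where

$$\Phi(v)=\mathbb E\,|v+\mathcal N|^{p-1}(v+\mathcal N).$$

The function $\Phi$ is odd, $\Phi'(0)=\mathbb E|\mathcal N|^{p+1}>0$, and $\Phi'''(0)=(p-1)\Phi'(0)>0$.

With $\varepsilon=s^{(1-p)/2}$, the equation for $v=u/\sqrt s$ is $\varepsilon Av+\Phi_s(v)=0$. Starting from $v^0=0$, solve for each $t$ the Dirichlet problems

$$-\varepsilon\,\partial_x^2v^{n+1}+\Phi_s(v^{n+1})=-\varepsilon\omega^2\partial_t^2v^n .$$

Near $v=0$, the maximum principle bounds the inverse of $-\varepsilon\partial_x^2+\Phi_s'(v)$ on $C[0,\pi]$, uniformly for large $s$. The contraction principle and differentiation of the equations give the following by induction, for each fixed $n$:

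* $v^n=o(1)$ uniformly as $s\to\infty$;
* all $t$-derivatives of $v^n$ and of $s\partial_sv^n$ are bounded;
* $v^{n+1}-v^n$ and all its $t$-derivatives are $O(\varepsilon^n)$.

Thus $U=\sqrt s\,v^{n+1}$ has residual $O(s^{p/2}\varepsilon^{n+1})$. Since $\Phi''(0)=0$, the potential $V=g_s'(U)$ satisfies

$$\partial_sV=\tfrac12g_s'''(U)+g_s''(U)\partial_sU=s^{(p-3)/2}\big(\tfrac12c\,\Phi'''(0)+o(1)\big). \tag{8}$$

Let $s\in[S,2S]$, and let $n$ increase sufficiently slowly as $S\to\infty$. We can then choose $Q$ with $S=Q^{o(1)}$ so that the residual is at most $Q^{-1}$. Hypotheses 1–3 of Proposition 3.1 hold with $M=S^p$ and $\kappa=1/4$.

By Lemma 2.1, the number of sites outside $\mathcal S$ with $|\lambda|\le M$ is bounded by some $d$ with $1\le d\le Q^{o(1)}$. Since $\|V\|_\infty\le M/10$, the spectral subspace of $\Pi(A+V)\Pi$ for $(-M/2,M/2)$ has dimension at most $d$. By (8), these eigenvalues increase with $s$ at speed at least $1/S$, and each moves by $o(M)$ in total.

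The set of $s$ for which an eigenvalue lies within $1/(4d)$ of zero therefore has measure at most $S/2$. Choose a point outside this set. Hypothesis 4 then holds on an interval $J\subset[S,2S]$ of length $Q^{-o(1)}$ containing that point.

Proposition 3.1 gives a $C^1$ family $u(s)$ on $J$, with $m(s)=\langle V\rangle+O(Q^{-1/8})$. By (8), $m(J)$ has length at least $Q^{-o(1)}$. On the other hand, $[-M/2,M/2]\setminus\mathcal M$ has measure at most $Q^{-1+o(1)}$, by Lemma 2.1. By Sard's theorem, we can choose an interior point $s_*\in J$ such that $m(s_*)$ is both a regular value of $m$ and a density point of $\mathcal M$. The two sign conditions follow from $u(s)=o(\sqrt s)$. □

**Proposition 4.2.** *Let $\omega\in\Omega_\Gamma$ and $B>0$. There exist $N\ge2$, $e_*>0$, a closed set $\mathcal M_0\subset\mathbb R$, and a $C^1$ family*

$$\mathbf e\mapsto(u,P_1,\dots,P_N)\in X\times(H^2_{\rm odd})^N,$$

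*defined near $\mathbf e_*=(e_*,\dots,e_*)$, with the following properties.*

1. *The mass $m(\mathbf e_*)$ is a density point of $\mathcal M_0$, and $\partial m/\partial e_N>0$.*
2. *The $P_i$ are uniformly bounded in every $C^n$. Their first sine coefficients $\sigma_i$ are nonzero, and $\sum\sigma_i^2>2B$.*
3. *If $m(\mathbf e)\in\mathcal M_0$, then $(u,P_1,\dots,P_N)$ is a smooth solution of (7). The linearization of (7) there has no nonzero solution $(h,y_1,\dots,y_N)$ with $h\in H$, $|h|_A<\infty$ and $y_i\in H^2_{\rm odd}$.*

*Proof.* Apply Lemma 4.1 with $s_*>3B$. Keep its $Q$ and $M$ fixed, and put $\mathcal M_0=\mathcal M$. Replace the first equation in (7) by $\mathcal F(u)=0$, with $G=\mathbb E\,g(\cdot+Z)$.

We first look for solutions with all $e_i=e$ and all $P_i=P$, where

$$P=N^{-1/2}(a\sin\theta+q/N),\qquad q\perp\sin\theta .$$

Then $Z=aS_N+O(N^{-1/2})$, where $S_N=N^{-1/2}\sum_{i,\pm}\sin\theta_i^\pm$. The variable $S_N$ converges in law to $\mathcal N$, and each of its moments is bounded. By (G3), $G$ converges to $g_{a^2}$ in $C^\infty_{\rm loc}$, together with its derivatives in $(a,q)$, uniformly on bounded sets. The same is true if one or two summands are omitted from $Z$.

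Multiply the $\sin\theta$ component of the profile equation by $N^{1/2}/a$, and the orthogonal component by $N^{3/2}$. Since $\mathfrak g_u$ is odd and the summands of $Z$ have symmetric laws, Taylor's formula shows that the system converges in $C^1$ to

$$\mathcal F(u)=0\ \text{ with }G=g_{a^2},\qquad e=m,\qquad eq''+mq=\tfrac1{24}a^3\langle g_{a^2}'''(u)\rangle\sin3\theta ,$$

where $m=\langle g'_{a^2}(u)\rangle$. At $e=m(s_*)$, this system has a solution with $a^2=s_*$. Its derivative in $(u,a,q)$ is invertible, because $\mathcal F'$ is invertible, $m'(s_*)\neq0$ and $e>0$.

For large $N$ we thus obtain a nondegenerate symmetric branch, for $e$ in a fixed neighborhood of $m(s_*)$. Its mass converges in $C^1$ to the function $e\mapsto e$. Choose $e_*$ at which the mass equals $m(s_*)$.

By permutation symmetry, the full linearization at this point splits into the symmetric part just treated and a part consisting of perturbations $(0,y_1,\dots,y_N)$ with $\sum y_i=0$. Let

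$$w(y)=w_1y+w_3y^3+O(y^5)$$

be the average of $\mathfrak g_u(y+\cdot)$ over $2N-2$ summands of $Z$. By Lemma 4.1, $w_3$ has a positive limit as $N\to\infty$. On the second part, the linearization acts on each component as

$$y\mapsto ey''+\mathbb E_{\theta'}\big[w'(P(\theta)+P(\theta'))\,(y(\theta)-y(\theta'))\big]. \tag{9}$$

Put $\sigma=aN^{-1/2}$. The profile equation gives $e=w_1+\frac94w_3\sigma^2+O(\sigma^4)$. The operator (9) is $e(\partial_\theta^2+1)+O(\sigma^2)$, so it is uniformly invertible on the odd functions orthogonal to $\sin\theta$. Its Schur complement on $\sin\theta$ is

$$\big(-\tfrac94+\tfrac{15}4-3\big)w_3\sigma^2+O(\sigma^4)=-\tfrac32w_3\sigma^2+O(\sigma^4)\ne0 .$$

Fix a large $N$. The implicit function theorem now gives the family. By symmetry, $\partial m/\partial e_N$ at $\mathbf e_*$ is $1/N$ times the derivative of the mass along the symmetric branch. This proves property 1. Property 2 follows from the profile equations and $a^2\approx s_*$.

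If $m(\mathbf e)\in\mathcal M_0$, the regularization is harmless and $u$ is smooth. For a solution of the linearized system, $(A+G'(u))h$ is smooth, so $h\in X$ by Lemma 2.3. That solution then lies in the kernel of the regularized linearization, which is invertible. This proves property 3. □

## 5. Smooth Solutions for Almost Every Period

In this section we replace the independent angles by actual phases $j_ix\pm k_it$.

**Theorem 5.1.** *Let $g$ satisfy* (G1)–(G3). *For almost every $\omega>0$, problem (2) has a sequence of solutions $u_n\in C^\infty(\mathbb R\times[0,\pi])$, even in $t$, such that $\|u_n-\overline u_n\|\to\infty$. Here $\overline u_n$ is the time average, and the norm is taken over one period.*

*Proof.* Fix $B>0$. Let $\mathcal G$ be the set of $\omega$ for which there is a smooth even solution with $\|u-\overline u\|^2\ge B$. It is the projection of a closed subset of a Polish space, so it is Lebesgue measurable.

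Let $\omega_0\in\Omega_\Gamma$ be as in Lemma 2.4. We shall find arbitrarily short intervals $I\ni\omega_0$ with $|\mathcal G\cap I|\ge|I|/2$. The density theorem then shows that $\mathcal G$ has full measure, and intersecting over $B\in\mathbb N$ proves the theorem.

Apply Proposition 4.2 at $\omega_0$, and restrict the family to a small closed ball about $\mathbf e_*$. Fix $M$ such that $M\ge10(1+|g'|)$ whenever $|y|\le\sup|u+Z|+2$, the supremum being taken over the family.

We shall choose a small $\delta>0$, then a large integer $L$, and finally let $K\to\infty$. Implicit constants do not depend on these three parameters. Put $Q=K^{100N}$. From now on $\mathcal S,\Pi,\mathcal F,\mathcal M$ refer to this $Q$ and $M$, to $G=g$, and to the variable frequency $\omega$.

**Step 1: the waves.** Apply Lemma 2.4 with $a=\lfloor2\omega_0L^2/e_*\rfloor$ at the scales $K,K^2,\dots,K^N$. This gives even indices $n_i$ and sites

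$$\xi_i=(k_i,j_i)=L(q_{n_i},b_{n_i}),\qquad k_i=K^{i+o(1)}.$$

Put $e_i(\omega)=\omega^2k_i^2-j_i^2$. For $n=n_i$, the number $q_n(\omega_0q_n-b_n)$ lies between $1/(a+2)$ and $1/a$. Hence $e_i(\omega_0)=e_*+O(L^{-2})$.

Let $I=\{\omega>0:|e_N(\omega)-e_*|\le\delta\}$. This interval contains $\omega_0$ and has length $\asymp\delta k_N^{-2}$. We use the asymptotically affine coordinate $e=e_N$ on $I$. Then

$$\frac{d\lambda(\eta)}{de}=-\Big(\frac k{k_N}\Big)^2. \tag{10}$$

In particular, $e_1,\dots,e_{N-1}$ are constant on $I$ up to $o(1)$ in $C^1$. The function $\mu=m(\mathbf e(\omega))$ therefore satisfies $d\mu/de\asymp1$ and $\mu=m(\mathbf e_*)+O(\delta)$. For small $\delta$, Proposition 4.2(1) shows that $\mu\in\mathcal M_0$ on nine tenths of $I$.

**Step 2: an approximate solution.** Consider functions of $(t,x,\theta)\in\mathbb T^{2+2N}$. Their *restriction* is obtained by setting $\theta_i^\pm=j_ix\pm k_it$. A frequency $\nu=(\zeta,(\nu_i^\pm))$ restricts to

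$$\nu^*=\zeta+\sum_{i,\pm}\nu_i^\pm(\pm k_i,j_i)\in\mathbb Z^2 .$$

Call $\nu$ *pure* if at most one of these $2N+1$ summands is nonzero, and *mixed* otherwise. If $|\nu|\le l\le K^{1/10}$, the nonzero summands have the following sizes, up to constants:

$$\begin{array}{c|c|c}
\text{summand}&|\alpha|&|\beta|\\ \hline
\zeta&\text{between } l^{-2}\text{ and } l&\text{between } l^{-2}\text{ and } l\\
\nu_i^+(k_i,j_i)&|\nu_i^+|/k_i&|\nu_i^+|\,k_i\\
\nu_i^-(-k_i,j_i)&|\nu_i^-|\,k_i&|\nu_i^-|/k_i
\end{array} \tag{11}$$

In each column the sizes of different summands are separated by a factor $K^{1/2}$, so the largest one dominates. Consequently,

$$|\lambda(\nu^*)|\ge K^{1/2}\qquad\text{for mixed }\nu\text{ with }|\nu|\le K^{1/10}. \tag{12}$$

Take the member of the family with parameter $\mathbf e(\omega)$, and put

$$W=u+Z,\qquad \tilde g(t,x,y)=\operatorname{sgn}(x)\,g(t,|x|,\operatorname{sgn}(x)y),\qquad \mathcal V=\tilde g'(W),$$

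for $-\pi<x<\pi$. The mean of $\mathcal V$ is $\mu$. The system (7) says exactly that the pure part of $\tilde g(W)$ is

$$-A_{\omega_0}u-\sum_{i,\pm}e_iP_i''(\theta_i^\pm).$$

The $\theta$-Fourier coefficients of $\tilde g(W)$ and $\mathcal V$ decrease rapidly in $H^1$ on each half of $\mathbb T^2$, and hence in $H^{1/4}(\mathbb T^2)$. Thus

$$\text{truncation to }|\nu|\le l\text{ changes their restrictions by }O(l^{-1/4})\text{ in }L^2. \tag{13}$$

Take $l=K^{1/(100N)}$. Let $U$ be the restriction of the truncated $W$, minus $A^{-1}$ applied to the restriction of the truncated mixed part of $\tilde g(W)$. It is even in $t$ and odd in $x$.

By (12), the correction is uniformly $O(K^{-1/4})$. By Lemma 2.1 and the smoothness of the $P_i$, truncation changes $W$ uniformly by $O(l^{-1/4})$. Finally, $A$ acts on functions of $j_ix\pm k_it$ as $e_i\partial_\theta^2$, and $|\omega-\omega_0|\lesssim k_N^{-2}$. So there is a fixed $\kappa\in(0,1/4]$ such that, when $\mu\in\mathcal M_0$,

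$$\|AU+g(U)\|+\|g'(U)-\mathcal V\|_\infty\le Q^{-\kappa}. \tag{14}$$

Here $\mathcal V$ stands for its restriction. The function $U$ is a trigonometric polynomial of degree at most $K^{N+1}$, and $\omega\mapsto U\in C^3$ is $Q$-Lipschitz on $I$. Hypotheses 1–3 of Proposition 3.1 therefore hold when $\mu\in\mathcal M_0$.

**Step 3: the other small eigenvalues.** Call a site *stray* if $|\lambda(\eta)|\le M$, $k>L$, and $\eta$ is not parallel to any $\xi_i$. With $k_0=1$, define its distance from the active scales by

$$r=r(\eta)=\min_{0\le i\le N}\max(k/k_i,\,k_i/k).$$

For a stray site, $\det(\eta,\xi_i)$ is a nonzero multiple of $L$, and

$$2\omega|\det(\eta,\xi_i)|=|\alpha(\eta)\beta(\xi_i)-\alpha(\xi_i)\beta(\eta)|\lesssim k/k_i+k_i/k .$$

Hence $r\gtrsim L$. Among the sites that are stray for some $\omega\in I$, we claim that

$$\#\{k\le k_N,\ r\le\varrho\}\lesssim\log^3\varrho,\qquad \#\{k>k_N,\ r\le\varrho\}\lesssim\varrho^2\qquad(\varrho\ge2). \tag{15}$$

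We may assume $\varrho\gtrsim L$. For the second bound, $\det(\eta,\xi_N)$ takes $O(\varrho/L)$ values. Each value determines a line containing $O(\varrho L)$ sites with $k\le\varrho k_N$.

For the first bound, (10) shows that $|\lambda|\le M+1$ at $\omega_0$. There are $O(\log\varrho)$ dyadic blocks $R\le k<2R$ to consider. Those associated with $k_0$ contain $O(\log^2\varrho)$ sites each, by Lemma 2.1.

For any convergent denominator $q$, the numbers $\omega_0k$ are $1/(2q)$-separated modulo one when $k$ runs over $q$ consecutive integers. A block therefore contains

$$O\big((1+R/q)(1+q/R)\big)$$

of our sites. Suppose that it is associated with $k_i$, $i\ge1$, and that $q_n\le R<q_{n+1}$. If $n\ne n_i$, the count is $O(a_{n+1})=O(\log^2\varrho)$, by Lemma 2.4 and $q_{n+2}\ge2q_n$. If $n=n_i$, then $k_i=Lq_n\asymp q_{n+1}/L$. The inequality $r\gtrsim L$ forces $R\asymp q_n$ or $R\asymp q_{n+1}$, and the count is $O(1)$. This proves (15).

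It follows that

$$|\lambda(\eta)|\ge r^{-1/4}\qquad\text{for stray sites with }k\le k_N. \tag{16}$$

Otherwise the first $\lfloor r^{1/8}\rfloor$ multiples of $\eta$ would be stray, with time frequency at most $k_N$ and distance at most $r^2$. This contradicts (15) for large $L$.

Put $\varpi(\eta)=r^{-1/120}+\log^{-4}K$ and

$$\Sigma(e)=\sum_{\eta\ {\rm stray},\ k<Q^{100}}\varpi(\eta)\,|\lambda(\eta)+\mu|^{-1/2}.$$

By (10) and $r\gtrsim L$, the derivative of $\lambda(\eta)+\mu$ in $e$ has size $\asymp1$ if $k\le k_N$, and size $\asymp r^2$ if $k>k_N$. Hence (15) gives

$$\int_{|e-e_*|\le\delta}\Sigma(e)\,de\lesssim L^{-1/200}+\frac1{\log K}.$$

Define

$$\mathcal E=\{\omega\in I\cap\Omega_\Gamma:\ \mu\in\mathcal M_0,\ \Sigma\le1\}.$$

Since $\omega_0$ is a density point of $\Omega_\Gamma$, we have $|\mathcal E|\ge\frac34|I|$ when $L$ is large and then $K$ is large.

**Step 4: the linearized operator.** We verify hypothesis 4 of Proposition 3.1, uniformly on $\mathcal E$. Put $V=g'(U)$. If the hypothesis fails, self-adjointness gives $\epsilon>0$ and, along a sequence $K\to\infty$, frequencies $\omega\in\mathcal E$ and vectors $h\in\Pi H$ with

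$$\|h\|=1,\qquad\|\Pi(A+V)h\|\le K^{-\epsilon}. \tag{17}$$

Then $\|Ah\|\le M/10$. The part of $h$ on sites with $|\lambda|>M$ thus has norm at most $1/10$.

Let $\eta$ be stray, let $l=\min(r,K)^{1/10}$, and let $0<|\nu|\le l$. We claim that

$$|\lambda(\eta+\nu^*)|\gtrsim r^{3/4}. \tag{18}$$

By (11), $\beta(\eta)\asymp k$ is separated in size from every summand of $\beta(\nu^*)$. Hence $|\beta(\eta+\nu^*)|\gtrsim k$. There are two cases.

* Suppose that $\zeta\ne0$, or some $\nu_i^-\ne0$, or some $\nu_i^+\ne0$ with $k_i<k$. Then $|\alpha(\nu^*)|\gtrsim r^{4/5}/k$, which dominates $|\alpha(\eta)|\lesssim1/k$. This gives (18).
* Otherwise only summands $\nu_i^+$ with $k_i>k$ occur. Then $|\beta(\eta+\nu^*)|\gtrsim rk$ and $|\alpha(\nu^*)|\lesssim l/(rk)$. By (16), $|\alpha(\eta)|\gtrsim r^{-1/4}/k$, which again gives (18).

The estimate also holds for the reflections of $\eta$. Together with (13), (14) and the bound on $Ah$, it yields

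$$|\langle h(V-\mu)\psi_\eta\rangle|\lesssim r^{-1/40}+K^{-1/40}+Q^{-\kappa}.$$

Using (3) with $\mu$ in place of $m$, we obtain, for stray sites outside $\mathcal S$,

$$|h_\eta|\lesssim\big(L^{-1/120}+o(1)\big)\frac{\varpi(\eta)^2}{|\lambda(\eta)+\mu|}.$$

Since $\Sigma\le1$, the stray part of $h$ has norm at most $1/10$ if $L$ is large. We now fix $L$.

The remaining sites have $|\lambda|\le M$, and either have $k\le L$ or equal $n\xi_i/L$ with $n$ bounded. Their number is bounded, and they carry a part of $h$ of norm at least $1/2$.

Pass to a subsequence along which $\mathbf e(\omega)$ converges and all the coefficients below have limits. Define

$$h^0=\sum_\eta(\lim h_\eta)\psi_\eta,\qquad y_i(\theta)=\sum_{n\ge1}(\lim h_{n\xi_i/L})\sin(n\theta/L).$$

These functions are not all zero. By Fatou's lemma, $A_{\omega_0}h^0\in H$, and each $y_i$ is an odd $2\pi L$-periodic function of class $H^2$.

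Allow the $\nu_i^\pm$ to range over $L^{-1}\mathbb Z$. For each fixed mixed $\nu$ we still have $|\lambda(\nu^*)|\to\infty$, so the Fourier coefficient of $h$ at $\nu^*$ tends to zero. Test (17) against a fixed pure frequency, and pass to the limit using (13) and (14). We find that

$$h^0+\sum_{i,\pm}y_i(\theta_i^\pm)$$

satisfies the linearization of (7) at the limiting parameter, with the angles now ranging over $\mathbb R/2\pi L\mathbb Z$.

In the equation for $y_i$, the contributions of $h^0$ and of the other angles are $2\pi$-periodic. The part of $y_i$ with noninteger frequencies therefore solves the Hill equation

$$e_iy''+\mathbb E\big[\mathfrak g_u'(Z)\,\big|\,\theta_i^+=\theta\big]\,y=0 .$$

Differentiating (7) shows that $P_i'$ is a nonzero $2\pi$-periodic solution of this equation. Its monodromy matrix thus has determinant one and an eigenvalue one, so it is unipotent. Every $2\pi L$-periodic solution is consequently $2\pi$-periodic, and the noninteger part of $y_i$ vanishes.

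The limiting mass belongs to the closed set $\mathcal M_0$. So $(h^0,y_1,\dots,y_N)$ contradicts Proposition 4.2(3). Hypothesis 4 is proved.

**Step 5: removal of the regularization.** Proposition 3.1 now gives a zero $u_\omega$ of $\mathcal F_\omega$ for each $\omega\in\mathcal E$. Put $m_\omega=\langle g'(u_\omega)\rangle$. We claim that

$$|m_\omega-m_{\omega'}|\le Q^C|\omega-\omega'|^{1/24}\qquad(\omega,\omega'\in\mathcal E), \tag{19}$$

where $C$ denotes constants independent of $K$.

Write $u=u_\omega=u^\flat+u^\sharp$, where $u^\flat$ collects the sites with $|\lambda|\le M$. Let $\Delta$ be the difference operator in $t$ with step $\tau$, $|\tau|\le1$. The equation on $\mathcal S$, (5) and Lemma 2.1 give $|\Delta u_t^\flat|_A\le Q^C|\tau|^{1/5}$. The equation for $u^\sharp$ is unmodified, so the Hölder bound of Lemma 2.1 gives

$$M\|\Delta u_t^\sharp\|\le\|A\Delta u_t^\sharp\|\le\|\Delta\partial_t(g(u))\|\le\tfrac M{10}\|\Delta u_t\|+Q^C|\tau|^{1/2}.$$

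After absorbing the $u^\sharp$ term on the right, we see that the parts of $u\in X$ and of $g(u)\in Y$ with $k>R$ have norms at most $Q^CR^{-1/5}$.

Take $R=|\omega-\omega'|^{-1/4}$. We may assume that $R$ exceeds a large fixed power of $Q$, since otherwise (19) is trivial. Let $v$ be the part of $u$ with $k\le R$. At these sites, the eigenvalues for $\omega$ and $\omega'$ differ by $O(R^{-2})$. As $U$ is Lipschitz in $\omega$, the function $v$ lies in the ball of Proposition 3.1 for $\omega'$.

A site with $k\le R$ that belongs to only one of the two sets $\mathcal S$ has $|\lambda|=M+o(1)$. At such a site the modified and unmodified equations are equivalent. Comparing $v$ with $u$ for $k\le R$, and using (5) and the tail bounds for $k>R$, we get

$$\|\mathcal F_{\omega'}(v)\|_Y\le Q^CR^{-1/6}.$$

Now (6) bounds $v-u_{\omega'}$, and (19) follows.

Fix a site with $k\ge Q^{100}$. The condition $|\lambda(\eta)|\le M$ confines $\omega$ to an interval of length $O(k^{-2})$. On the intersection of this interval with $\mathcal E$, the oscillation of $m_\omega$ is

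$$\lesssim\min\big(Q^{-\kappa/2},\,Q^Ck^{-1/12}\big)\le k^{-\kappa'}$$

for a fixed $\kappa'\in(0,\gamma]$. The first bound comes from comparing $u_\omega$ with $U$, and the second from (19).

The frequencies in $\mathcal E$ at which $|\lambda(\eta)+m_\omega|<k^{-\gamma}$ therefore lie in an interval of length $O(k^{-2-\kappa'})$. For each $k$, only $O(k|I|)$ values of $j$ are relevant. The set of $\omega\in\mathcal E$ with $m_\omega\notin\mathcal M$ thus has outer measure

$$\lesssim|I|\sum_{k\ge Q^{100}}k^{-1-\kappa'}=o(|I|).$$

For every other $\omega\in\mathcal E$, the function $u_\omega$ solves $Au+g(u)=0$ and is smooth by Lemma 2.3. Its coefficient at $\xi_i$ is $\sigma_i+o(1)$, so $\|u_\omega-\overline u_\omega\|^2\ge B$. Hence $|\mathcal G\cap I|\ge|I|/2$ for all large $K$. □

**Example 5.2.** Let $P$ be a real polynomial of odd degree at least three with positive leading coefficient. Let $\varphi\in C^\infty(\mathbb T\times[0,\pi])$ be even in $t$. For almost every $\omega$, the equation

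$$u_{tt}-u_{xx}+P(u)=\varphi(\omega t,x)$$

has infinitely many smooth $2\pi/\omega$-periodic solutions vanishing at $x=0,\pi$. The force may have any size and need not vanish at the ends. Taking $\varphi=0$ gives free vibrations of arbitrarily large amplitude.

## 6. The Dual Action without Closed Range

We finish by returning to (1). Suppose also that $g(t,x,\cdot)$ is nondecreasing. Then

$$f(u)=\Big\langle\int_0^{u}g(t,x,y)\,dy\Big\rangle$$

is a proper lower semicontinuous convex function on $L^2(D)$.

For irrational $\omega$ we have $\operatorname{Ker}A=\{0\}$, so the closure condition of [7, Theorem 5.1] on $\operatorname{Epi}f+\operatorname{Ker}A\times\mathbb R_+$ holds automatically. For almost every $\omega$, however, $R(A)$ is a dense proper subspace and $A^{-1}$ is unbounded. The dual action

$$\phi(y)=\tfrac12\langle y\,A^{-1}y\rangle+f^*(y),\qquad y\in R(A),$$

nevertheless has critical points at arbitrarily high levels.

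**Corollary 6.1.** *Let $g$ satisfy* (G1)–(G3) *and be nondecreasing in its last variable. For almost every $\omega>0$, there are smooth $y_n\in R(A)$ such that*

$$0\in A^{-1}y_n+\partial f^*(y_n),\qquad \phi(y_n)\to+\infty .$$

*Proof.* Take the solutions $u_n$ of Theorem 5.1, in rescaled time, and put $y_n=g(u_n)=-Au_n$. Then $y_n\in\partial f(u_n)$, so $-A^{-1}y_n=u_n\in\partial f^*(y_n)$. Fenchel's equality and (G2) give

$$\phi(y_n)=\tfrac12\langle u_ng(u_n)\rangle-f(u_n)\ge c_1\langle|u_n|^{p+1}\rangle-c_2$$

with $c_1>0$. The right-hand side tends to infinity. □
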